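\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Co}{Co}

\begin{document}

\title{A Short Proof of Resilient Bipartite Containment Under Exponential Attacks for Masks of Small Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Rajabinezhad, Zhang and Zuo proposed a masked adaptive controller for heterogeneous multi-agent systems on signed digraphs. Their main theorem asserts both bipartite output containment and privacy under exponential attacks on the observers and actuators. That theorem cannot be proved as stated: large follower masks can cause finite escape, and two of its privacy requirements are incompatible. This paper gives a short, self-contained proof of the containment assertion, for the same controller and attacks, under one added spectral condition on the follower masks. The condition holds for sufficiently small multiplicative amplitudes, and for all amplitudes when the follower graph is acyclic. Its constant cannot be improved. Without the condition, the conclusion still holds for every solution that survives a fixed initial interval. The proof rests on three scalar Lyapunov inequalities, does not use structural balance, and gives an ultimate bound independent of the initial states.
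\end{abstract}

\begin{IEEEkeywords}
Adaptive control, bipartite containment, false data injection, privacy masks, signed digraphs, ultimate boundedness.
\end{IEEEkeywords}

\section{Introduction}

Signed digraphs model multi-agent systems (MASs) in which some agents cooperate and others compete. With several leaders, a natural objective is bipartite containment: each follower should approach the convex hull of the leaders' outputs and their negatives. This objective is studied for signed networks in \cite{meng} and for heterogeneous linear agents in \cite{zuo}. Since the agents exchange data, one may also ask for privacy. In \cite{altafini}, this is sought by passing each transmitted state through a mask that vanishes with time.

In \cite{wang}, these objectives are combined with resilience to exponentially growing false data, injected on both the observer layer (OL) and the cyber-physical layer (CPL). The defense uses exponentials of adaptive gains. Theorem~1 of \cite{wang} states that the distance to the hull is uniformly ultimately bounded (UUB) and that the masks satisfy five privacy conditions. All our references to \cite{wang} are to its arXiv version.

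The argument in \cite{wang} relies on the gains eventually dominating the attacks. In later work on the same compensator, domination is imposed within the proof \cite{raj}, or inferred from the growth of the gain while the error is large \cite{robinson}. However, a gain can fall behind while the error is small. Indeed, the observer argument in \cite{wang} uses only an exponential upper bound on the attack, and this is insufficient (Remark~\ref{rem:pulse}). We know of no complete earlier proof.

Our proof does not try to establish domination. It adds the shortfall of each gain to the Lyapunov function. A shortfall pushes the error in the direction of the attack, so a cross term in that direction supplies the missing dissipation. The contributions are as follows.

\begin{itemize}
\item Containment is proved for the controller of \cite{wang}, with an exponentially decaying transient, under the hypotheses of \cite{wang} and the mask condition \eqref{eq:M}. For arbitrary masks of the same form, early finite escape is shown to be the only way in which containment can fail (Theorem~\ref{thm:main}).
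\item The proof is elementary. A geometric series and a weighted maximum norm replace the gauge transformation, the M-matrix lemmas and the Kronecker-product computations of \cite{wang}. No invariance principle is used.
\item The original statement is shown to be false, so we do not prove it at its printed strength. Condition \eqref{eq:M} cannot be dropped, and no leader mask meets all five privacy conditions (Theorem~\ref{thm:false}). Additive masks meet four of them, provided every observer is attacked.
\end{itemize}

The split into an observer error and a tracking error is taken from \cite{wang}. Containment without structural balance is known in the attack-free setting \cite{meng}. We also adapt four classical devices: weighted maximum norms for nonnegative matrices \cite{berman}, cross terms that make a Lyapunov function strict \cite{malisoff}, the separation of zero dynamics in high-gain adaptive control \cite{ilchmann}, and Volterra's logarithmic Lyapunov function \cite{goh}, of which \eqref{eq:Psi} is a one-sided form.

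Section II sets up the problem. Section III recalls the design and states the main result. Section IV gives the counterexamples, and Section V concludes. The main proof is in the Appendix.

\section{Preliminaries and Problem Formulation}

\subsection{Graphs and Notation}

The followers are indexed by $\mathscr F=\{1,\dots,N\}$ and the leaders by $\mathscr L=\{N+1,\dots,N+M\}$. Follower $i$ hears follower $j$ with weight $a_{ij}\in\mathbb R$, where $a_{ii}=0$, and leader $r$ with weight $g_{ir}\in\mathbb R$. Put
\[
\mathcal A=[a_{ij}],\quad \mathcal G=[g_{ir}],\quad
d_i=\sum_{j}|a_{ij}|+\sum_{r}|g_{ir}|,\quad \mathcal D=\diag(d_i).
\]
The entrywise absolute values of $\mathcal A$ and $\mathcal G$ are $\bar{\mathcal A}$ and $\bar{\mathcal G}$. We write $\varrho$ for the spectral radius, $B^\dagger$ for the pseudoinverse, $\one$ for a vector of ones, $\|\cdot\|$ for the Euclidean norm, and $f^+=\max\{f,0\}$.

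\subsection{Problem Formulation}

The followers and leaders obey
\begin{equation}\label{eq:plant}
\dot x_i=A_ix_i+B_i(u_i+\gamma_i^a),\quad y_i=C_ix_i,\qquad
\dot x_r=Sx_r,\quad y_r=Rx_r.
\end{equation}
Here $\gamma_i^a$ is the actuator attack. A second attack $\gamma_i^{OL}$ enters the observer \eqref{eq:obs} below. Let $Y_{\mathscr L}=\{\pm y_r:r\in\mathscr L\}$, with convex hull $\Co(Y_{\mathscr L})$. The assumptions are those of \cite{wang}, in the same order.

\begin{assumption}\label{as:path}
Every follower is reachable from some leader.
\end{assumption}
\begin{assumption}\label{as:S}
The eigenvalues of $S$ are simple and lie on the imaginary axis. Thus $e^{St}$ is bounded on $\mathbb R$.
\end{assumption}
\begin{assumption}\label{as:bal}
The follower graph is structurally balanced: there are signs $s_i=\pm1$ with $s_is_ja_{ij}\ge0$ for all $i,j$.
\end{assumption}
\begin{assumption}\label{as:stab}
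Each $(A_i,B_i,C_i)$ is stabilizable and detectable.
\end{assumption}
\begin{assumption}\label{as:rank}
Each $\left[\begin{smallmatrix}A_i-\lambda I&B_i\\ C_i&0\end{smallmatrix}\right]$ has full row rank at every eigenvalue $\lambda$ of $S$.
\end{assumption}
\begin{assumption}\label{as:att}
Each component of $\gamma_i^a$ and $\gamma_i^{OL}$ has the form $ke^{\kappa t}$, with its own unknown $k\in\mathbb R$ and $\kappa>0$.
\end{assumption}

As in \cite{wang}, the controller is initialized at $t=0$. The \emph{initial states} are those of the followers, leaders and observers. Unsubscripted $c$ and $C$ denote positive constants. They may depend on the system, the attacks and the design parameters, but not on the initial states.

\begin{definition}\label{def:env}
An \emph{envelope} is a function $\ell(t)=b+b_0e^{-ct}$, where $b\ge1$ and $c>0$ are independent of the initial states and $b_0\ge0$ is bounded on bounded sets of initial states. A signal is \emph{enveloped} if its norm is at most some envelope for as long as the solution exists.
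\end{definition}

An enveloped signal on $[0,\infty)$ is UUB: its norm is at most $b+1$ after a time that depends only on a bound for the initial states. Sums and products of enveloped signals are enveloped.

\begin{definition}[\cite{altafini,wang}]\label{def:mask}
A \emph{vanishing privacy mask} is a $C^1$ map $h(t,x)$ that is local, meaning that it uses only the sender's data, and that satisfies the following conditions.
\begin{itemize}
\item[C1:] $h(0,x)\ne x$ for every $x$.
\item[C2:] The initial state cannot be reconstructed from the masked trajectory and the system dynamics.
\item[C3:] $h(0,\cdot)$ maps no small ball into itself.
\item[C4:] $h(t,\cdot)$ is strictly increasing, coordinate by coordinate.
\item[C5:] For every $x$, $\|h(t,x)-x\|$ is nonincreasing in $t$ and tends to zero.
\end{itemize}
\end{definition}

\begin{problem}[\cite{wang}]\label{prob}
Find inputs and masks such that (i) $\dist(y_i,\Co(Y_{\mathscr L}))$ is UUB for all initial states and all $i\in\mathscr F$, and (ii) the masks satisfy Definition~\ref{def:mask}.
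\end{problem}

The first lemma gives each follower a target in the hull. The second records what we need about the attacks.

\begin{lemma}\label{lem:graph}
Under Assumption~\ref{as:path}, $T=\mathcal D^{-1}\bar{\mathcal A}$ satisfies $\varrho(T)<1$. Moreover, there are fixed linear combinations $\zeta_i^*$ of the leaders' states such that
\begin{equation}\label{eq:target}
d_i\zeta_i^*=\sum_ja_{ij}\zeta_j^*+\sum_rg_{ir}x_r,\qquad
\dot\zeta_i^*=S\zeta_i^*,\qquad R\zeta_i^*\in\Co(Y_{\mathscr L}).
\end{equation}
\end{lemma}
\begin{proof}
Every $d_i$ is positive and $\one-T\one=\mathcal D^{-1}\bar{\mathcal G}\one$. Hence $\one-T^k\one=\sum_{j=0}^{k-1}T^j\mathcal D^{-1}\bar{\mathcal G}\one$. For $k=N$, reachability makes every entry positive, so $\varrho(T)<1$. Letting $k\to\infty$ shows that $\Theta=\sum_{j\ge0}(\mathcal D^{-1}\mathcal A)^j\mathcal D^{-1}\mathcal G$ converges and that $\sum_r|\Theta_{ir}|\le1$. Take $\zeta_i^*=\sum_r\Theta_{ir}x_r$. Then \eqref{eq:target} holds because $\mathcal D\Theta=\mathcal A\Theta+\mathcal G$ and the hull is convex and symmetric.
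\end{proof}

\begin{lemma}\label{lem:att}
Under Assumption~\ref{as:att}, let $\gamma$ be a constant matrix times an attack signal. Put $G=(1+\|\gamma\|^2)^{1/2}$ and $n=\gamma/G$. Then there is $\kappa>0$ such that, for $t\ge0$,
\begin{equation}\label{eq:att}
\|\dot\gamma\|\le\kappa G,\qquad |\dot G|\le\kappa G,\qquad \|n\|\le1,\qquad \|\dot n\|\le2\kappa,\qquad n^\top\gamma\ge G-1.
\end{equation}
\end{lemma}
\begin{proof}
The signal $\gamma$ is a finite sum of distinct growing exponentials with vector coefficients. Unless $\gamma\equiv0$, its fastest nonzero term dominates both $\gamma$ and $\dot\gamma$. Thus $\|\dot\gamma\|/G$ is bounded. The rest follows from $\dot G=n^\top\dot\gamma$, $\dot n=(\dot\gamma-\dot Gn)/G$ and $n^\top\gamma=G-1/G$.
\end{proof}

\section{The Bilayer Defense Strategy and Its Guarantee}

We recall the design of \cite{wang}. Agent $k$ chooses $\phi_k\ge0$, $\sigma_k>0$ and a vector $\wp_k\ne0$, and each leader also chooses $\omega_r>0$. With $m_k(t)=1+\phi_ke^{-\sigma_kt}$, the transmitted signals are
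\begin{equation}\label{eq:mask}
\breve x_r=m_r\,(x_r+\wp_re^{-\omega_rt}),\qquad
\breve\zeta_j=m_j\,(\zeta_j+\wp_je^{-\vartheta_j}).
\end{equation}
In \cite{wang}, $\phi_k>0$; we also allow the additive masks $\phi_k=0$. Letting the decay rates and the leader parameters depend on the receiver would not affect the proof. The observer is
\begin{equation}\label{eq:obs}
\breve\xi_i=\sum_ja_{ij}\breve\zeta_j+\sum_rg_{ir}\breve x_r-d_i\zeta_i,\qquad
\dot\zeta_i=S\zeta_i+e^{\vartheta_i}\breve\xi_i+\gamma_i^{OL},\qquad
\dot\vartheta_i=q_i\|\breve\xi_i\|^2,
\end{equation}
where $q_i>0$ and $\vartheta_i(0)=0$.

Two standard facts are needed to define the controller. Under Assumption~\ref{as:rank}, the regulator equations
\begin{equation}\label{eq:reg}
A_i\Pi_i+B_i\Gamma_i=\Pi_iS,\qquad C_i\Pi_i=R
\end{equation}
have a solution \cite{huang}. Under Assumption~\ref{as:stab}, for any positive definite $Q_i$ and $U_i$, the Riccati equation
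\begin{equation}\label{eq:are}
A_i^\top P_i+P_iA_i+Q_i-P_iB_iU_i^{-1}B_i^\top P_i=0
\end{equation}
has a positive definite solution \cite{anderson}. Set $K_i=-U_i^{-1}B_i^\top P_i$, $\varepsilon_i=x_i-\Pi_i\zeta_i$, and
\begin{equation}\label{eq:ctrl}
u_i=K_i\varepsilon_i+\Gamma_i\zeta_i-\hat\gamma_i,\qquad
\hat\gamma_i=\frac{e^{\rho_i}B_i^\top P_i\varepsilon_i}{\|B_i^\top P_i\varepsilon_i\|+e^{-c_it^2}},\qquad
\dot\rho_i=\alpha_i\|B_i^\top P_i\varepsilon_i\|.
\end{equation}
Here $\alpha_i,c_i>0$ and $\rho_i(0)\in\mathbb R$ are design parameters.

Theorem~1 of \cite{wang} asserts that this design solves Problem~\ref{prob} under Assumptions~\ref{as:path}--\ref{as:att}. The corrected statement follows.

\begin{theorem}\label{thm:main}
Consider the closed loop \eqref{eq:plant}, \eqref{eq:mask}--\eqref{eq:ctrl} under Assumptions~\ref{as:path}, \ref{as:S} and \ref{as:stab}--\ref{as:att}.
\begin{itemize}
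\item[(a)] Suppose that
\begin{equation}\label{eq:M}
\varrho\big(T\diag(1+\phi_1,\dots,1+\phi_N)\big)<1.
\end{equation}
Then every solution exists on $[0,\infty)$ and
\begin{equation}\label{eq:bound}
\dist\big(y_i(t),\Co(Y_{\mathscr L}(t))\big)\le b+b_0e^{-ct},\qquad i\in\mathscr F,
\end{equation}
with $b,b_0,c$ as in Definition~\ref{def:env}. In particular, Problem~\ref{prob}(i) is solved.
\item[(b)] Without \eqref{eq:M}, there is a time $t_*$, depending only on the graph and the masks, such that every solution that exists at $t_*$ is global and satisfies \eqref{eq:bound} for $t\ge t_*$. In this case $b_0$ depends on the closed-loop state at $t_*$.
\item[(c)] Along every global solution, the masks are local and satisfy C3 and C4. The mask of agent $k$ satisfies C1 if $\phi_k=0$, and satisfies it at all but one point if $\phi_k>0$. If $k$ is a leader, or a follower with $\gamma_k^{OL}\not\equiv0$, then the limit in C5 holds, and all of C5 holds when $\phi_k=0$.
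\end{itemize}
\end{theorem}

The proof is given in the Appendix.

\begin{remark}
Condition \eqref{eq:M} holds if $(1+\max_{j\in\mathscr F}\phi_j)\varrho(T)<1$. By Lemma~\ref{lem:graph}, it therefore holds on every admissible graph for all sufficiently small positive amplitudes. The choice $\phi_j=0$ meets it without any knowledge of the graph. If the follower graph is acyclic, the matrix in \eqref{eq:M} is nilpotent and all amplitudes are allowed. The leader masks, the offsets and the adaptation rates are never restricted.
\end{remark}

\begin{remark}
Parts (a) and (b) use Assumption~\ref{as:att} only through \eqref{eq:att}, applied to $\gamma_i^{OL}$ and $B_i^\dagger B_i\gamma_i^a$. They therefore also hold for polynomial attacks and for $C^1$ attacks with bounded derivative.
\end{remark}

\section{Counterexamples to the Original Statement}

This section explains why Theorem~\ref{thm:main} differs from the statement in \cite{wang}. It is not used in the proof of Theorem~\ref{thm:main}.

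\begin{theorem}\label{thm:false}
\leavevmode
\begin{itemize}
\item[(a)] For every $\phi>1$, there is a two-follower closed loop that satisfies Assumptions~\ref{as:path}--\ref{as:att}, has $\phi_1=\phi_2=\phi$, and escapes in finite time from zero initial states. Its spectral radius in \eqref{eq:M} is $(1+\phi)/2$. Hence the constant $1$ in \eqref{eq:M} cannot be increased.
\item[(b)] Every mask \eqref{eq:mask} with $\phi_k>0$ violates C1.
\item[(c)] Under Assumption~\ref{as:S}, C2 fails for the leader mask \eqref{eq:mask}, and for every continuous leader mask that satisfies C5. Hence Problem~\ref{prob}(ii) has no solution.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Take scalar agents with $A_i=S=0$ and $B_i=C_i=R=1$, one leader, and $a_{12}=a_{21}=g_{13}=g_{23}=1$. Let $q_i=\wp_k=1$, and let all attacks equal $e^t$. Put $\beta=(\phi-1)/2$ and $t_1=1+\beta^{-3/2}$. Choose $\sigma_1=\sigma_2$ so small that $m_1\ge2+\beta$ on $[0,t_1]$.

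Suppose that the solution exists on $[0,t_1]$. By symmetry the two observers coincide, so we drop their index. Since $\breve x_3>0$,
\[
\breve\xi=(m_1-2)\zeta+m_1e^{-\vartheta}+\breve x_3\ge\beta\zeta\qquad\text{whenever }\zeta\ge0.
\]
It follows that $\zeta(t)\ge t$, $\dot\zeta\ge\beta e^\vartheta\zeta$ and $\dot\vartheta\ge\beta^2\zeta^2$. Thus $\chi=\zeta e^{\vartheta/2}$ satisfies $\chi(1)\ge1$ and, on $[1,t_1]$,
\[
\dot\chi\ge\big(\beta e^\vartheta+\tfrac12\beta^2\zeta^2\big)\chi\ge\sqrt2\,\beta^{3/2}\chi^2.
\]
Integration gives $1/\chi(t_1)\le1-\sqrt2<0$, a contradiction.

(b) The map $h(0,x)=(1+\phi_k)(x+\wp_k)$ fixes $x=-(1+\phi_k)\wp_k/\phi_k$.

(c) The trajectory $x_r(t)=e^{St}x_r(0)$ is bounded. Also, $h(t,x)\to x$ uniformly on compact sets. This is immediate for \eqref{eq:mask}, and follows from C5 by Dini's theorem. Hence $\breve x_r-x_r\to0$. Since $e^{-St}$ is bounded,
\[
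x_r(0)=\lim_{t\to\infty}e^{-St}\breve x_r(t).
\]
This formula uses only $S$ and the transmitted signal.
\end{proof}

Part (c) is consistent with \cite{altafini}, where privacy requires that no listener hear both an agent and all of its in-neighbors. A leader has no in-neighbors, so anyone who hears it breaks that requirement. We make no claim about C2 for the follower masks.

\begin{remark}\label{rem:pulse}
The bound $|\gamma^{OL}(t)|\le e^t$ alone does not keep the observer error bounded. Take one scalar follower and one leader, with $S=0$ and $g_{12}=q_1=1$. Then
\[
\dot{\breve\xi}=\dot{\breve x}_2-e^\vartheta\breve\xi-\gamma^{OL},\qquad \dot\vartheta=\breve\xi^2.
\]
While the attack is zero, $\breve\xi$ decays exponentially, so $\vartheta$ stays below some $\bar\vartheta$ however long the attacker waits. Now let $\gamma^{OL}=e^\tau$ on $[\tau,\tau+1]$. If $|\breve\xi|\le k$ on this interval, integration gives $e^\tau\le2\sup|\breve x_2|+2k+ke^{\bar\vartheta+k^2}$, which fails for large $\tau$. Repeating the construction for $k=1,2,\dots$ makes $\breve\xi$ unbounded. A proof must therefore use some further property of the attack, such as \eqref{eq:att}.
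\end{remark}

\section{Conclusion}

Under the hypotheses of \cite{wang} and the mask condition \eqref{eq:M}, the bilayer controller achieves UUB bipartite output containment against exponential attacks on both layers. The proof includes the shortfall of each adaptive gain in a Lyapunov function, and needs neither eventual domination of the attack nor structural balance. The mask condition cannot be omitted in general, and the original privacy specification cannot be met by any leader mask.

\appendix[Proof of Theorem~\ref{thm:main}]

Assume \eqref{eq:M} in Steps 1--3. The closed loop is locally Lipschitz, and we work on the maximal interval of a solution. The symbols $c$, $C$ and $\ell$ may change from line to line unless they have been fixed. Differential inequalities hold almost everywhere. At almost every time, a maximum of finitely many locally Lipschitz functions has the derivative of any function that attains it.

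Each of Steps 1--3 constructs a locally Lipschitz $W\ge0$, with $W(0)$ bounded on bounded sets of initial states, such that
\begin{equation}\label{eq:cmp}
\dot W\le-cW+C\ell.
\end{equation}
Integrating \eqref{eq:cmp} shows that $W$ is enveloped.

\medskip\noindent\textbf{Step 1: the observer error.}
Put $\delta_i=\zeta_i-\zeta_i^*$ and $(\mathcal H\delta)_i=d_i\delta_i-\sum_ja_{ij}m_j\delta_j$. By \eqref{eq:target} and \eqref{eq:obs},
\begin{equation}\label{eq:err}
\dot\delta_i=S\delta_i+v_i,\qquad v_i:=e^{\vartheta_i}\breve\xi_i+\gamma_i^{OL},\qquad \breve\xi_i=-(\mathcal H\delta)_i+w_i,
\end{equation}
where
\[
w_i=\sum_ja_{ij}\big((m_j-1)\zeta_j^*+m_j\wp_je^{-\vartheta_j}\big)+\sum_rg_{ir}(\breve x_r-x_r).
\]
The leaders' states are bounded and enter $w_i$ only with exponentially decaying coefficients. Since $\vartheta_j\ge0$, we get $\|w_i\|\le\ell$ and $\|\dot w_i\|\le\ell+C\sum_j\dot\vartheta_j$.

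Let $T_\phi$ be the matrix in \eqref{eq:M}, and let $p=\sum_{k\ge0}T_\phi^k\one$. Then $p_i\ge1$ and $d_ip_i-\sum_j|a_{ij}|(1+\phi_j)p_j=d_i$. Put $d=\min_id_i$ and $\|z\|_*=\max_j\|z_j\|/p_j$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:max}
z_i^\top(\mathcal Hz)_i\ge d\,\|z_i\|\,\|z\|_*\qquad\text{whenever $i$ attains the maximum in $\|z\|_*$.}
\end{equation}

Write $Z=\|\delta\|_*$. Take $G_i$ and $n_i$ from Lemma~\ref{lem:att} for $\gamma_i^{OL}$, with a common $\kappa$. We measure the shortfall of the observer gain by
\[
f_i=G_i-\lambda_ie^{\vartheta_i}-2\kappa\,n_i^\top\delta_i,\qquad \lambda_i=\sqrt{\kappa/q_i}.
\]
Using \eqref{eq:att}, \eqref{eq:err} and $2\kappa x-\lambda_iq_ix^2\le\kappa\lambda_i$, we obtain
\begin{equation}\label{eq:f}
\dot f_i\le-\kappa G_i+e^{\vartheta_i}\big(2\kappa\|\breve\xi_i\|-\lambda_iq_i\|\breve\xi_i\|^2\big)+C(1+Z)\le-\kappa f_i+C(1+Z).
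\end{equation}
The final bound also holds with $f_i^+$ in place of $f_i$ on both sides.

Fix an envelope $\ell$ with $\|w_i\|+\lambda_i\le d\ell/2$ for all $i$. Suppose that $Z>\ell$ and that $i$ attains the maximum in $Z$. By \eqref{eq:max},
\[
\delta_i^\top\breve\xi_i/\|\delta_i\|\le-dZ/2-\lambda_i.
\]
In particular, $\|\breve\xi_i\|\ge dZ/2$. Since $G_i-\lambda_ie^{\vartheta_i}\le f_i^++CZ$ and $Z\ge1$, it follows that
\begin{equation}\label{eq:Z}
\dot Z\le-ce^{\vartheta_i}Z+f_i^++CZ,\qquad \dot\vartheta_i\ge cZ.
\end{equation}
For a constant $\Lambda>0$, define
\[
W_1=\max\{Z,\ell\}+\sum_j\Big(\frac2\kappa f_j^++\Lambda e^{-\vartheta_j}\Big).
\]
Where $Z>\ell$, \eqref{eq:f} and \eqref{eq:Z} give
\[
\dot W_1\le-\sum_jf_j^++\big(C-ce^{\vartheta_i}-c\Lambda e^{-\vartheta_i}\big)Z\le-\sum_jf_j^+-Z,
\]
once $\Lambda$ is chosen with $2c\sqrt\Lambda\ge C+1$. Where $Z\le\ell$, we have $\dot W_1\le-\sum_jf_j^++C\ell$, because $\dot\ell\le0$. As $e^{-\vartheta_j}\le1$, both cases imply \eqref{eq:cmp}. Therefore $\delta_i$ and $f_i^+$ are enveloped. So are $\breve\xi_i$, $\dot\vartheta_i$ and $\dot w_i$, and, after enlarging $\ell$,
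\begin{equation}\label{eq:gain}
G_i\le\lambda_ie^{\vartheta_i}+\ell.
\end{equation}

\medskip\noindent\textbf{Step 2: the signal passed to the CPL.}
Differentiating $v_i$ gives
\[
e^{-\vartheta_i}\dot v_i=\dot{\breve\xi}_i+\dot\vartheta_i\breve\xi_i+e^{-\vartheta_i}\dot\gamma_i^{OL}.
\]
By \eqref{eq:err} and Step 1, the first term is $-(\mathcal Hv)_i$ plus an enveloped signal. The second term is enveloped, and so is the third, by \eqref{eq:att} and \eqref{eq:gain}. Hence \eqref{eq:max} yields an envelope $\ell$ such that, at a maximizing index,
\[
p_i\frac{\mathrm d}{\mathrm dt}\|v\|_*\le e^{\vartheta_i}\big(-d\|v\|_*+\ell\big).
\]
Since $e^{\vartheta_i}\ge1$, the function $W_2=\max\{\|v\|_*,2\ell/d\}$ satisfies \eqref{eq:cmp}. Thus $v$ is enveloped.

\medskip\noindent\textbf{Step 3: the tracking error.}
Fix a follower and drop its index. By \eqref{eq:reg}, \eqref{eq:ctrl} and $\dot\zeta=S\zeta+v$,
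\[
\dot\varepsilon=F+B(\gamma-\hat\gamma),\qquad F=(A+BK)\varepsilon-\Pi v,\qquad \gamma=B^\dagger B\gamma^a.
\]
Multiplying the state by $P^{1/2}$ leaves $B^\dagger B$ unchanged, so we may assume that $P=I$. By \eqref{eq:are}, the symmetric part of $A+BK$ is then negative definite. Step 2 gives
\begin{equation}\label{eq:F}
\varepsilon^\top F\le-c\|\varepsilon\|^2+\ell,\qquad \|F\|\le C\|\varepsilon\|+\ell.
\end{equation}
Write $\varepsilon=\eta+z$ with $\eta\in\operatorname{im}B$ and $z\perp\operatorname{im}B$, and put $s=B^\top\varepsilon=B^\top\eta$. Assumption~\ref{as:rank} implies $B\ne0$. If $\sigma_B$ is its smallest positive singular value, then $\|s\|\ge\sigma_B\|\eta\|$ and $\|B^\dagger\varepsilon\|\le\|\eta\|/\sigma_B$.

Take $G,n,\kappa$ from Lemma~\ref{lem:att} for $\gamma$. Put $D=G-\|\hat\gamma\|$ and $\mu=e^{-c_it^2}$, and note that $G\mu\le C$. The vector $\hat\gamma$ is a nonnegative multiple of $s$, and $B^\dagger B$ fixes both $\gamma$ and $\hat\gamma$. Consequently,
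\begin{equation}\label{eq:two}
\eta^\top\dot\eta\le\eta^\top F+\|s\|D,\qquad
\frac{\mathrm d}{\mathrm dt}\big(n^\top B^\dagger\varepsilon\big)\ge D-C(\|\varepsilon\|+\ell).
\end{equation}

We measure the shortfall of the actuator gain by $\Delta=(G-e^\rho)^+$, $\nu=(\ln G-\rho)^+$ and
\begin{equation}\label{eq:Psi}
\Psi=\int_\rho^\infty(G-e^\tau)^+\,\mathrm d\tau=G\nu-\Delta=e^\rho\int_0^\nu\tau e^\tau\,\mathrm d\tau.
\end{equation}
These expressions and $\rho\ge\rho(0)$ give
\begin{equation}\label{eq:Psi2}
c\nu^3\le\Psi\le\nu\Delta,\qquad
\dot\Psi=\nu\dot G-\Delta\dot\rho\le\kappa(\Psi+\Delta)-\alpha\|s\|\Delta.
\end{equation}
For constants $0<\theta\le\sigma_B/2$ and $V_0>0$, define
\[
E=\Big(\|\eta\|^2+\frac2\alpha\Psi\Big)^{1/2},\qquad
V=E-\theta\,n^\top B^\dagger\varepsilon,\qquad
W_3=\|z\|^2+\max\{V,V_0\}^2.
\]
Then $|V-E|\le\theta E/\sigma_B\le E/2$. In particular, $\|\varepsilon\|^2\le4W_3$. The maximum is constant near the zeros of $E$, so $W_3$ is locally Lipschitz. By \eqref{eq:Psi2}, $\nu\le CE^{2/3}$. Given $\theta$, we can therefore choose $V_0$ so large that
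\begin{equation}\label{eq:V0}
V>V_0\quad\Longrightarrow\quad\theta E\ge\frac\kappa\alpha(1+2\nu).
\end{equation}

Where $V\le V_0$, we have $\|\eta\|\le2V_0$ and $\frac12\dot W_3=z^\top F\le-c\|z\|^2+\ell$. This gives \eqref{eq:cmp} in that region.

Where $V>V_0$, \eqref{eq:two} gives
\begin{equation}\label{eq:V}
E\dot V\le\eta^\top F+J+C\theta E(\|\varepsilon\|+\ell),\qquad J:=(\|s\|-\theta E)D+\dot\Psi/\alpha.
\end{equation}
We claim that $J\le G\mu-\kappa\Psi/\alpha$.
\begin{itemize}
\item If $e^\rho\ge G$, then $\Psi=\dot\Psi=0$ and $E=\|\eta\|$, so $0\le\|s\|-\theta E\le\|s\|$. Also, $D\le G\mu/(\|s\|+\mu)$. Thus $J\le G\mu$.
\item If $e^\rho<G$, then $D=\Delta+e^\rho\mu/(\|s\|+\mu)$. Hence $D\ge\Delta$ and $\|s\|D\le\|s\|\Delta+G\mu$. By \eqref{eq:Psi2} and \eqref{eq:V0},
\[
J\le G\mu+\frac\kappa\alpha(\Psi+\Delta)-\theta E\Delta\le G\mu-\frac\kappa\alpha\Psi.
\]
\end{itemize}
Now multiply \eqref{eq:V} by $V/E$, which differs from $1$ by at most $\theta/\sigma_B\le1/2$, and add $z^\top\dot z=z^\top F$. Using \eqref{eq:F} and $\|\varepsilon\|^2+2\Psi/\alpha=\|z\|^2+E^2$, we obtain
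\[
\tfrac12\dot W_3\le\varepsilon^\top F-\frac{\kappa}{2\alpha}\Psi+C\theta E(\|\varepsilon\|+\ell)+2G\mu
\le-(c-C\theta)\big(\|z\|^2+E^2\big)+\ell.
\]
Here $c$ and $C$ do not depend on $\theta$ or $V_0$. Fix $\theta$ so small that $C\theta\le c/2$, and then fix $V_0$ as in \eqref{eq:V0}. Since $W_3\le\frac94(\|z\|^2+E^2)$ where $V>V_0$, inequality \eqref{eq:cmp} holds in this region too. Thus $\varepsilon$ is enveloped.

\medskip\noindent\textbf{Step 4: conclusion.}
(a) By Steps 1 and 3, the signals $\zeta_i$, $x_i$, $\dot\vartheta_i$ and $\dot\rho_i$ are bounded on the maximal interval, so the solution is global. By \eqref{eq:target} and \eqref{eq:reg},
\[
\dist\big(y_i,\Co(Y_{\mathscr L})\big)\le\|y_i-R\zeta_i^*\|=\|C_i\varepsilon_i+R\delta_i\|\le\ell.
\]

(b) We have $\varrho(T)<1$, and each $m_j$ is nonincreasing with limit $1$. Choose $t_*$ such that $\varrho(T\diag(m_j(t_*)))<1$. Apply the preceding argument from time $t_*$, with $m_j(t_*)$ in place of $1+\phi_j$. Its constants involve the gains only through the bounds $\vartheta_i\ge0$ and $\rho_i\ge\rho_i(0)$, which still hold.

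(c) Each mask is local and affine with slope $m_k>0$, which gives C4. The map $h(0,x)=(1+\phi_k)(x+\wp_k)$ is a nonzero translation if $\phi_k=0$, and an expansion with exactly one fixed point if $\phi_k>0$. This gives C3 and the assertions about C1. If $\gamma_k^{OL}\not\equiv0$, then $G_k\to\infty$, and \eqref{eq:gain} forces $\vartheta_k\to\infty$. The limit in C5 follows for such followers, and it is immediate for leaders. Finally, when $\phi_k=0$, the quantity $\|h(t,x)-x\|$ equals $\|\wp_k\|e^{-\omega_kt}$ or $\|\wp_k\|e^{-\vartheta_k(t)}$, and both are nonincreasing. \hfill$\blacksquare$

\end{document}
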